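\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lnk}{\mathcal{L}_{n,k}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{Vertices of the Max $k$-Cut Relaxation\\ and Fixed Point Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the vertices of the $k$-way elliptope, the feasible region of the semidefinite programming (SDP) relaxation of Max $k$-Cut. They are the Gram matrices of infinitesimally rigid configurations on a sphere. A theorem of Felzenszwalb, Klivans and Paul states that every vertex is a partition matrix. We show this is true for $n\le 6$ points, can fail for $n=7$, and fails for every $k\ge3$ when $n$ is large. For fixed $k\ge3$ there are $2^{\Theta(n^2)}$ vertices, every rational feasible matrix is a principal submatrix of a vertex, and every feasible matrix is within Frobenius distance $o(n)$ of a vertex. We also show that for every $k\ge3$ rounding by iterated linear optimization has attractive fixed points that are not partitions, and that it stops at such a point on an open set of clustering instances.
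\end{abstract}

\section{Introduction}

An SDP relaxation replaces a finite set of combinatorial solutions by a convex body. The vertices of this body are the points that maximize a random linear function with positive probability, so it is natural to ask whether they are just the original solutions. For the Max Cut relaxation of \citet{GW} the answer is yes, by a theorem of \citet{LP}. \citet{ST} proved the same for the lifted theta body and several of its relatives.

In this paper we study the question for the Max $k$-Cut relaxation of \citet{FJ}, whose feasible region is the $k$-way elliptope $\Lnk$. The main theorem of \citet[Theorem 7]{FKP} states that the vertices of $\Lnk$ are exactly the matrices of partitions into at most $k$ sets. The statement is still in use; it is quoted by \citet{BGN}, although their exactness certificates do not depend on it. Partition matrices are indeed vertices, but the converse is false for every $k\ge3$.

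We replace it with a characterization that holds for all $n$ and $k$. Represent a feasible matrix by unit vectors, and join two vectors by a bar when their angle is the largest one allowed. The matrix is a vertex exactly when this framework is infinitesimally rigid. Our main result is that such frameworks are abundant. For fixed $k\ge3$ there are $2^{\Theta(n^2)}$ vertices, even if we prescribe a fixed rational principal submatrix, while at most $k^n$ of them are partitions. As a consequence the vertices become dense in $\Lnk$, relative to its diameter.

\citet{FKP} round a solution of the relaxation by fixed point iteration. On the basis of experiments they suggested that partitions are the only attractive fixed points and that a generic starting point leads to a partition. For $k=2$ the first statement is proved in \citet{iter}. We disprove both statements for every $k\ge3$.

Connections between rigidity and semidefinite programming are well established. \citet{LV} and \citet{Godsil} use spherical frameworks and stress matrices to study uniqueness of matrix completions and vector colorings. Our rigidity criterion is a short consequence of the normal cone formula in \citet{ST}, and most of the work here is in constructing rigid configurations. Our result on principal submatrices is analogous to the theorem of \citet{AP} that every algebraic polytope is a face of a projectively unique one. \citet{FS} bound the number of vertices of any body with a semidefinite representation, which gives $2^{O(n^4)}$ for $\Lnk$.

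In Section~\ref{sec:sdp} we recall the relaxation. In Section~\ref{sec:kway} we characterize the vertices and find the smallest one that is not a partition. In Section~\ref{sec:many} we count the vertices and show they are dense. In Section~\ref{sec:iter} we construct the new attractive fixed points, and in Section~\ref{sec:examples} we give clustering problems that lead to them.

\section{The Max $k$-Cut Relaxation}
\label{sec:sdp}

Let $k\ge2$ be an integer and $[n]=\{1,\ldots,n\}$. We write $\one$ and $J$ for the all-ones vector and matrix, and $x\circ y$ for the entrywise product. For symmetric matrices let $X\cdot Y=\sum_{i,j}X_{i,j}Y_{i,j}$ and $\|X\|^2=X\cdot X$.

\begin{definition}
The \emph{$k$-way elliptope} is the set of symmetric $n\times n$ matrices
$$\Lnk=\{X \mid X\succeq0,\; X_{i,i}=1,\; X_{i,j}\ge-1/(k-1)\}.$$
A partition of $[n]$ into at most $k$ sets defines a \emph{$k$-partition matrix}, with entry $1$ for pairs in the same set and $-1/(k-1)$ for the other pairs.
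\end{definition}

Given a symmetric matrix of weights $M$, the Max $k$-Cut problem is equivalent to minimizing $M\cdot X$ over $k$-partition matrices. The relaxation minimizes $M\cdot X$ over $\Lnk$. A matrix in $\Lnk$ with all entries in $\{1,-1/(k-1)\}$ is a $k$-partition matrix \citep[Proposition 5]{FKP}.

\begin{definition}
The \emph{normal cone} $N(\Lnk,X)$ is the set of symmetric $C$ with $C\cdot X\ge C\cdot Y$ for all $Y\in\Lnk$. We call $X$ a \emph{vertex} if this cone is full-dimensional.
\end{definition}

Two unit vectors are \emph{compatible} if their dot product is at least $-1/(k-1)$, and they \emph{touch} if equality holds. A \emph{configuration} is a sequence of pairwise compatible unit vectors. Each $X\in\Lnk$ of rank $r$ is the Gram matrix of a configuration $(v_1,\ldots,v_n)$ spanning $\reals^r$. We call $\{i,j\}$ a \emph{contact} if $v_i$ and $v_j$ touch.

The identity matrix is feasible and positive definite, so conic duality gives \citep[Proposition 1]{ST}
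\begin{equation}
\label{eq:cone}
N(\Lnk,X)=\{D-S-E\},
\end{equation}
where $D$ is diagonal, $S\succeq0$ has range in $\ker X$, and $E$ is symmetric, entrywise nonnegative and supported on the contacts.

We will also use the matrix
$$Z=\frac{(k-1)X+J}{k}.$$
It is positive semidefinite and nonnegative, has unit diagonal, and vanishes exactly on the contacts. Note that $\ker Z=\ker X\cap\one^\perp$. If $\ker Z\ne\ker X$ we can therefore scale a vector $h\in\ker X$ so that
\begin{equation}
\label{eq:h}
Zh=\one,\qquad \one\cdot h=k.
\end{equation}

\section{Vertices of the $k$-way elliptope}
\label{sec:kway}

In this section we show that vertices correspond to rigid configurations. We then show that seven is the smallest number of points for which some vertex is not a partition.

\subsection{Rigid configurations}

\begin{definition}
A \emph{motion} of a configuration spanning $\reals^r$ is a choice of velocities $w_1,\ldots,w_n\in\reals^r$ with $w_i\cdot v_i=0$ for all $i$, and
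$$w_i\cdot v_j+w_j\cdot v_i=0\quad\text{for every contact }\{i,j\}.$$
It is \emph{trivial} if $w_i=Kv_i$ for a skew-symmetric matrix $K$. The configuration is (infinitesimally) \emph{rigid} if every motion is trivial.
\end{definition}

Let $\HH(X)$ be the space of symmetric matrices $H$ that vanish on the diagonal and on the contacts, and satisfy $x^THy=0$ for all $x,y\in\ker X$.

\begin{theorem}
\label{thm:rigid}
Let $X\in\Lnk$ have rank $r$. The codimension of $N(\Lnk,X)$ equals $\dim\HH(X)$, which is the dimension of the space of motions minus $\binom r2$. In particular the vertices of $\Lnk$ are the Gram matrices of rigid configurations.
\end{theorem}
\begin{proof}
By (\ref{eq:cone}) the orthogonal complement of the normal cone is $\HH(X)$. Let $V$ and $W$ have rows $v_i$ and $w_i$, so $X=VV^T$. A symmetric $H$ vanishes as a bilinear form on $\ker X=\ker V^T$ exactly when $H=VW^T+WV^T$ for some $W$. The other conditions defining $\HH(X)$ say that $W$ is a motion.

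If $VW^T+WV^T=0$ then $W^Tx=0$ for all $x\in\ker V^T$. Hence $W=VK^T$ for some $K$, and substituting gives $K+K^T=0$. So the kernel of $W\mapsto H$ is the space of trivial motions.
\end{proof}

The proof in \citet{FKP} finds a matrix that is outside the span of one summand of the normal cone and orthogonal to the other summand, and infers that it is outside the span of their sum. This step is not valid. In the plane, $(1,0)$ is outside the span of $(1,1)$ and orthogonal to $(0,1)$.

The next lemma is the standard way of attaching a point to a rigid framework.

\begin{lemma}
\label{lem:extend}
A rigid configuration spanning $\reals^r$ remains rigid if we
\begin{itemize}
\item[(a)] add a compatible unit vector that spans $\reals^r$ together with the vectors it touches, or
\item[(b)] repeat a vector, or delete a repetition.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), subtract a trivial motion so that the old vectors are at rest. The new velocity is then orthogonal to a spanning set.

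For (b), suppose $w$ is orthogonal to $v_i$ and to all vectors touching $v_i$. Giving $v_i$ velocity $w$ and leaving the others at rest is a motion, so it is trivial. Then $w\cdot v_j=Kv_i\cdot v_j=-v_i\cdot Kv_j=0$ for all $j\ne i$, and $w=0$. Thus (a) applies to a copy of $v_i$. Conversely, any motion extends to a repeated vector by copying its velocity.
\end{proof}

\subsection{Small configurations}

Our first example is built from the umbrella of \citet{Lovasz}. Let $k\ge4$, let $C_5$ be the adjacency matrix of the $5$-cycle, and define the block diagonal matrix
$$Z^*=(I_5+\gamma C_5)\oplus\begin{pmatrix}1&\delta\\ \delta&1\end{pmatrix}\oplus I_{k-4},
\qquad \gamma=\frac{\sqrt5-1}{2},\quad \delta=\frac{2\sqrt5-3}{11}.$$
The value of $\delta$ is chosen so that $2/(1+\delta)=4-\sqrt5$. Let $X^*=(kZ^*-J)/(k-1)$.

\begin{proposition}
\label{prop:pentagon}
The matrix $X^*$ is a vertex of $\LL_{k+3,k}$.
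\end{proposition}
\begin{proof}
Let $\zeta$ be the fifth root of unity $e^{2\pi i/5}$. The first block has eigenvalues $1+2\gamma\cos(2\pi a/5)$. So $Z^*\succeq0$, and over $\mathbb C$ its kernel is spanned by the vectors $(\zeta^{\pm2j})_{j\in[5]}$, padded with zeros.

Let $h$ equal $1/\sqrt5$, $1/(1+\delta)$ and $1$ on the three blocks. Then $Z^*h=\one$ and $\one\cdot h=k$. By Cauchy--Schwarz,
$$(\one\cdot x)^2=(h^TZ^*x)^2\le k\,x^TZ^*x.$$
Hence $X^*\in\LL_{k+3,k}$ and $\ker X^*=\ker Z^*\oplus\reals h$.

Let $H\in\HH(X^*)$. Up to symmetry its only possible nonzero entries are $H_{6,7}$ and the five entries $\eta_j=H_{j,j+1}$ along the cycle. Pairing the two kernel vectors of $Z^*$ with themselves, each other and $h$ gives
$$(\zeta^a+\zeta^b)\sum_j\eta_j\zeta^{(a+b)j}=0\qquad\text{for } a=\pm2,\; b\in\{0,\pm2\}.$$
Here $\zeta^a+\zeta^b\ne0$ and $a+b$ takes every value modulo $5$, so $\eta=0$. Now $h^THh=0$ gives $H_{6,7}=0$.
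\end{proof}

No example has fewer than seven points.

\begin{theorem}
\label{thm:small}
If $n\le6$ then for every $k$ all vertices of $\Lnk$ are $k$-partition matrices. If $k\ge4$ and $n\ge k+3$ then $\Lnk$ has other vertices.
\end{theorem}
\begin{proof}
The second statement follows from Proposition~\ref{prop:pentagon} and Lemma~\ref{lem:extend}(b). The case $k=2$ of the first is due to \citet{LP}, so let $k\ge3$. We use three facts about configurations of distinct vectors, valid for every $k\ge2$.
\begin{itemize}
\item[(i)] Principal submatrices of $Z$ of size at most $3$ are nonsingular. Indeed $\ker Z$ consists of the affine dependencies of the $v_i$, and a line meets a sphere at most twice.
\item[(ii)] A configuration in $\reals^{k-1}$ with $k$ mutually touching vectors has no other vector. Compatibility confines any other vector to the simplex they form.
\item[(iii)] Among four or more vectors in $\reals^2$, none touches two others. This is clear for $k=2$. Otherwise the two neighbors have dot product $2/(k-1)^2-1$, which forces $k=3$ and contradicts (ii).
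\end{itemize}
Suppose $X$ is a vertex, $n\le6$, and $X$ is not a partition matrix. By Lemma~\ref{lem:extend}(b) we may assume the vectors are distinct. Let $c=\dim\ker X$ and let $e\ge1$ be the number of pairs that are not contacts. Since $\HH(X)=0$ we have $e\le\binom{c+1}2$. The matrix $Z$ is block diagonal, with a block for each component of the graph formed by these $e$ pairs.

If $c=1$ then $e=1$ and $Z$ is nonsingular. Now (\ref{eq:h}) gives $k=n-2+2/(1+z)$ with $0<z<1$, which is not an integer.

If $c=2$ then $e\le3$ and $Z$ is singular. By (i), $Z$ has one block $Z'$ of size $4$ and rank $3$, containing three contacts, and all other blocks have size $1$. The four vectors lie on a circle, so $Z'=\theta J+(1-\theta)G$, where $0<\theta<1$ and $G$ is the Gram matrix of four distinct unit vectors in $\reals^2$. Writing the center of the circle as an affine combination $g$ gives $Z'g=\theta\one$. Let $h'$ be the restriction to this block of the vector in (\ref{eq:h}). Then
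$$1=g^TZ'h'=\theta\,\one\cdot h'=\theta(k-n+4).$$
So $j=1/\theta\ge2$ is an integer and $G=(jZ'-J)/(j-1)$ is in $\LL_{4,j}$. It has three contacts, contradicting (iii).

If $c\ge3$ the rank $r$ is $2$ or $3$. Rigidity requires $n(r-1)-\binom r2$ contacts whose equations are independent on tangent velocities. For $r=2$ this contradicts (iii). For $r=3$ we have six vectors and nine independent contacts.

When $k=3$, three mutually touching vectors sum to zero, and so do their three equations. The nine contacts therefore contain no triangle, and form $K_{3,3}$ by Mantel's theorem. By (i) $Z$ has rank $6$, but its rank is at most $r+1=4$.

When $k\ge4$, note that nine edges on six nodes contain a $4$-cycle, since there are at least $18>\binom62$ paths of length two. These four vectors are linearly dependent, while their matrix $Z$ consists of two nonsingular $2\times2$ blocks. Applying (\ref{eq:h}) to them gives $k=2/(1+z)+2/(1+z')$ with $z,z'\ge0$. So $k=4$ and the four vectors touch each other, contradicting (ii).
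\end{proof}

For $k=4$ the statement of \citet{FKP} therefore holds exactly when $n\le6$. We do not determine the exact threshold for the other values of $k\ge3$.

\section{Constructing vertices}
\label{sec:many}

This section contains our main results on the number and location of the vertices. The key step is to build a rigid configuration of only $O(m)$ vectors in $\reals^m$, to which exponentially many different vectors can be attached.

Fix $k\ge3$; implied constants may depend on $k$. Let $t$ be a large odd integer and
$$m=k(k-2)t^2+1,\qquad R=(k-1)t,\qquad \tau=(k-1)t^2.$$
We scale all vectors to have length $R$, so two vectors are compatible when their dot product is at least $-\tau$. Note that $R^2=t^2+m-1$.

\subsection{Cubes and anchors}

For $a\in[5]$ define the \emph{cube}
$$F_a=\{z\in\reals^m\mid z_a=-t,\; z_i=\pm1\text{ for }i\ne a\}$$
and its \emph{anchors}
$$c_a=Re_a,\qquad c_{a,i,s}=\frac{R}{t^2+1}\left((t^2-1)e_a-2ts\,e_i\right)\qquad(i\ne a,\; s=\pm1).$$
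For $z\in F_a$ we have
$$c_a\cdot z=-\tau,\qquad c_{a,i,s}\cdot z=-\tau\,\frac{t^2-1+2sz_i}{t^2+1}.$$
So $z$ touches $c_a$ and the anchors $c_{a,i,z_i}$, which form a basis of $\reals^m$. The anchors of $F_a$ are within distance $O(1)$ of $c_a$. It follows that every anchor is compatible with all anchors, with all cube points, and with all vectors of length $R$ that vanish on the first five coordinates.

We will keep cube points compatible by choosing them at random.

\begin{lemma}
\label{lem:random}
Let $z$ be a random point of $F_a$ whose coordinates are independent uniform signs, except for the first five and a fixed set of at most $t^2/4$ others. Then $z$ is incompatible with a given cube point with probability $e^{-\Omega(m)}$.
\end{lemma}
\begin{proof}
The exceptional coordinates contribute at least $-t^2/4-2t-5$ to the dot product. By Hoeffding's inequality the others contribute less than $-t^2$ with probability at most $e^{-t^4/(2m)}$. Finally $\tau\ge2t^2$.
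\end{proof}

Let $\W$ be the space of assignments of a velocity $w_c\perp c$ to each anchor $c$. Given $w\in\W$ and $z\in F_a$, the $m$ contacts of $z$ with anchors determine a vector $w_z$. The contact with $c_a$ determines coordinate $a$, and then the contact with $c_{a,i,z_i}$ determines coordinate $i$. For each value of $z_i$ the result is linear in $z$. Therefore
\begin{equation}
\label{eq:w}
(w_z)_a=\sum_{j\ne a}r^a_jz_j,\qquad
(w_z)_i=p^a_i+q^a_iz_i+\sum_{j\ne a,i}(P^a_{i,j}+z_iQ^a_{i,j})z_j\quad(i\ne a),
\end{equation}
with coefficients that depend linearly on $w$.

These coefficients determine $w$. Indeed, if every $w_z$ is zero then $w_c$ is orthogonal to $c$ and to the cube points touching $c$, and these vectors span $\reals^m$. (The points of $F_a$ with $z_i=s$ span the hyperplane orthogonal to $e_a+ts\,e_i$, which does not contain $c_{a,i,s}$.) In particular $w$ is trivial if $w_z=Kz$ for all cube points and some skew-symmetric $K$.

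For a set $G$ of compatible cube points, the motions of the configuration formed by the anchors and $G$ can be identified with a subspace $\W(G)\subseteq\W$. We want a small $G$ with $\dim\W(G)=\binom m2$.

\subsection{A rigid configuration of linear size}

Fix $a\ne b$ in $[5]$ and $\epsilon=\pm1$, and let $I=[m]\setminus\{a,b\}$. Given $x,y\in\{\pm1\}^I$, extend $x$ to $z\in F_a$ by setting $z_b=\epsilon$, and extend $y$ to $z'\in F_b$ by setting $z'_a=-\epsilon$. Then $z\cdot z'=x\cdot y$. Expanding $H(x,y)=w_z\cdot z'+w_{z'}\cdot z$ with (\ref{eq:w}) gives
\begin{equation}
\label{eq:H}
H(x,y)=\sum_{i\ne j}\left(C_{i,j}x_iy_j+x_iy_i(Q^a_{i,j}x_j+Q^b_{i,j}y_j)\right)
+\sum_j(d_jx_jy_j+u_jx_j+u'_jy_j)+d_0,
\end{equation}
where indices range over $I$ and
\begin{align*}
C_{i,j}&=P^a_{j,i}+P^b_{i,j},\\
d_j&=q^a_j+q^b_j+\epsilon(Q^a_{j,b}-Q^b_{j,a}),\\
u_j&=p^b_j-tP^a_{b,j}-\epsilon(r^a_j+tQ^a_{b,j}+P^b_{j,a}).
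\end{align*}
We will not need the values of $u'_j$ and $d_0$.

Call $(z,z')$ a \emph{test pair} if $y=\pi\circ x$ for a sign vector $\pi$ with sum $-\tau$. Such a $\pi$ has $((k^2-3k+1)t^2-1)/2$ positive entries and more negative ones. This number is an integer because $t$ is odd, and it is at least $(t^2-1)/2$. So any $t^2/4$ entries of $\pi$ can be prescribed. The same is true for sign vectors with sum $-\tau+4$.

We first show that test pairs detect every nontrivial $w$, ignoring for now that different pairs may be incompatible.

\begin{lemma}
\label{lem:test}
If $w\in\W$ satisfies $w_z\cdot z=0$ and $H(x,y)=0$ for all test pairs and all $a,b,\epsilon$, then $w$ is trivial.
\end{lemma}
\begin{proof}
The multilinear polynomial $w_z\cdot z$ vanishes on all of $F_a$. Its coefficients give
\begin{equation}
\label{eq:norm}
P^a_{i,j}=-P^a_{j,i},\qquad p^a_j=tr^a_j-\sum_{i\ne a,j}Q^a_{i,j},\qquad \sum_{i\ne a}q^a_i=0.
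\end{equation}
For each $\pi$ with sum $-\tau$, the polynomial $H(x,\pi\circ x)$ vanishes on $\{\pm1\}^I$. We compare its coefficients one degree at a time.

The coefficient of $x_ix_j$ is $C_{i,j}\pi_j+C_{j,i}\pi_i$, so $C_{i,j}=0$. With (\ref{eq:norm}) this shows there is a skew-symmetric $K$ with $P^a_{i,j}=K_{i,j}$ whenever $a\notin\{i,j\}$. After subtracting this trivial motion we may assume every $P^a$ is zero.

The coefficient of $x_j$ gives
\begin{equation}
\label{eq:linear}
\sum_{i\in I\setminus\{j\}}\pi_i(Q^a_{i,j}+\pi_jQ^b_{i,j})+u_j+\pi_ju'_j=0.
\end{equation}
Exchange two opposite entries $\pi_i,\pi_{i'}$, once for each value of $\pi_j$. This shows $Q^a_{i,j}=Q^a_{i',j}$. We can always choose $b\in[5]\setminus\{a,i,i',j\}$, so $Q^a_{i,j}$ has a common value $\xi^a_j$ for all $i\ne a,j$. The sum in (\ref{eq:linear}) is then $(-\tau-\pi_j)(\xi^a_j+\pi_j\xi^b_j)$, and averaging over the two values of $\pi_j$ gives $u_j=\tau\xi^a_j+\xi^b_j$. This holds for both values of $\epsilon$, so
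$$r^a_j=-t\xi^a_j,\qquad p^b_j=\tau\xi^a_j+\xi^b_j.$$
On the other hand (\ref{eq:norm}) gives $p^b_j=-(t^2+m-2)\xi^b_j=(1-R^2)\xi^b_j$. Hence $\xi^a_j=-(k-1)\xi^b_j$. The same holds with $a$ and $b$ exchanged, and $k\ge3$, so $\xi=0$. Thus $Q$, $p$ and $r$ vanish.

The constant term now shows that $q^a_i+q^b_i$ does not depend on $i\in I$. Given $i,i'\ne a$, choose distinct $b,b'\in[5]\setminus\{a,i,i'\}$. Any two of the three numbers $q^c_i-q^c_{i'}$ with $c\in\{a,b,b'\}$ have sum zero, so all three are zero. Therefore $q^a$ is constant, and it vanishes by (\ref{eq:norm}).
\end{proof}

Adding test pairs one at a time could take order $m^2$ points. To avoid this we first add groups of $O(m)$ points that have order $m^2$ contacts.

\begin{lemma}
\label{lem:groups}
There is a set $G$ of $O(m)$ compatible cube points with $\dim\W(G)\le\binom m2+O(m)$.
\end{lemma}
\begin{proof}
Divide $\{6,\ldots,m\}$ into $8k^2$ blocks of equal size, leaving $O(1)$ indices over. Each block has size at most $t^2/8$. Let $x^U$ denote $x$ with its signs on $U$ reversed.

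Set $\epsilon=1$. For each $a\ne b$ and each ordered pair of distinct blocks $B,B'$ we form five groups of points. A group is specified by $x$, $y$ and a family of disjoint sets $U$. It consists of the points of $F_a$ extending the vectors $x^U$ and the points of $F_b$ extending the vectors $y^U$.
\begin{itemize}
\item[(a)] For each choice of signs $s,s'$, take $x=y=s$ on $B$, $x=y=s'$ on $B'$, and $x\cdot y=-\tau+4$. The sets $U$ are the singletons in $B\cup B'$.
\item[(b)] Take $x=1$ and $y=-1$ on $B$, $x=y=1$ on $B'$, and $x\cdot y=-\tau$. The sets $U$ are the pairs in a perfect matching between $B$ and $B'$.
\end{itemize}
In both cases $x^U\cdot y^{U'}\ge-\tau$, with equality when $U\ne U'$. Points of a group that lie in the same cube are close together. So each group is compatible. For each group independently, fix $x\circ y$ and choose $x$ at random outside $B\cup B'$. There are $O(m)$ points in total, so by Lemma~\ref{lem:random} they are all compatible for some choice. Let $G$ be the resulting set.

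Take $w\in\W(G)$ and impose $O(m)$ more linear conditions. First, in every group require $H(x,y)=H(x^U,y)=H(x,y^U)=0$ for all $U$. Second, require that $p,q,r$ vanish, as well as the entries of $P^a$ and $Q^a$ with an index outside the blocks. It suffices to show $w$ is now trivial.

For distinct sets $U,U'$ of a group, (\ref{eq:H}) gives
\begin{align*}
0&=H(x^U,y^{U'})-H(x^U,y)-H(x,y^{U'})+H(x,y)\\
&=4\sum_{i\in U,\,j\in U'}x_iy_j\left(C_{i,j}+x_jQ^a_{j,i}+y_iQ^b_{i,j}\right).
\end{align*}
If $i$ and $j$ are in different blocks, the groups in (a) show that the expression in parentheses vanishes for all four values of $(x_j,y_i)$. If $i\ne j$ are in the same block, they show it vanishes for $(1,1)$ and $(-1,-1)$. For a group in (b), three of the four terms of the sum are now known to be zero, and the remaining term supplies the value $(1,-1)$.

Therefore $C_{i,j}=Q^a_{j,i}=Q^b_{i,j}=0$ for all $i\ne j$ in the blocks. So $Q=0$ and $P^b=-(P^a)^T$ for all $a\ne b$. Using three indices we see that all $P^a$ equal one skew-symmetric matrix $K$, and $w_z=Kz$.
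\end{proof}

\begin{proposition}
\label{prop:core}
There is a rigid configuration in $\reals^m$ consisting of the anchors and $O(m)$ cube points.
\end{proposition}
\begin{proof}
Start with $G$ from Lemma~\ref{lem:groups}, and suppose $w\in\W(G)$ is nontrivial. By Lemma~\ref{lem:test} there are $a,b,\epsilon,\pi$ for which $w_z\cdot z$ or $H(x,\pi\circ x)$ is a nonzero multilinear polynomial in $x$. Its degree is at most two, so it is nonzero on at least a quarter of $\{\pm1\}^I$. By Lemma~\ref{lem:random} we can choose such an $x$ with $z$ and $z'$ compatible with $G$. Adding this test pair to $G$ reduces $\dim\W(G)$. After $O(m)$ steps only trivial motions remain.
\end{proof}

\subsection{Number and density of the vertices}

We can now prove the main theorem. We use the Khintchine inequality of \citet{Szarek}: if $\sigma$ is uniform in $\{\pm1\}^d$ then $\mathbb E|\sigma\cdot u|\ge\|u\|/\sqrt2$ for all $u\in\reals^d$. We also use the bound of \citet{Milnor}: a subset of $\reals^N$ defined by equations of degree at most two has at most $3^N$ connected components.

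\begin{theorem}
\label{thm:main}
Fix $k\ge3$ and a matrix $Y\in\LL_{\ell,k}$ with rational entries. As $n\to\infty$ the number of vertices of $\Lnk$ is $2^{\Theta(n^2)}$, and $2^{\Theta(n^2)}$ of them have $Y$ as their leading principal submatrix.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Given a vertex, choose a basis among its vectors and coordinates in which this basis is triangular. Consider the equations for unit length, for the contacts, and for triangularity. The kernel of their Jacobian consists of motions that preserve triangularity. Such a motion is trivial, with $K$ both triangular and skew-symmetric, so it is zero. The configuration is therefore an isolated solution. Summing over contact graphs and index sets of bases gives at most $2^{\binom n2+n}3^{n^2}$ vertices.

\emph{Embedding $Y$.} Implied constants may now depend on $Y$. A rational $LDL^T$ factorization and the four-square theorem show that $Y$ is the Gram matrix of unit vectors $y_1,\ldots,y_\ell\in\mathbb Q^d$ for some $d$.

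Consider the vectors $\mathbb E[\phi(\sigma)\sigma]$ for functions $\phi$ on $\{\pm1\}^d$ with $|\phi|\le\sqrt2$. They form a compact convex set with support function $\sqrt2\,\mathbb E|\sigma\cdot u|$, so this set contains the unit ball. Rational solutions of a rational linear system are dense in its solution set. Hence there are rational-valued $\phi_j$ with
$$|\phi_j|<3/2,\qquad \mathbb E[\phi_j(\sigma)\sigma]=-y_j.$$

For large $t$, choose an integer $\mu\in[1.6t,1.7t]$ such that $\mu2^{-d}$ and all $\mu2^{-d}\phi_j(\sigma)$ are even integers. Since $m>3t^2$ there is a set $D\subset\{6,\ldots,m\}$ of size $\mu^2$. Divide it into equal classes $D_\sigma$ indexed by $\sigma\in\{\pm1\}^d$. Let $\hat y_j\in\reals^m$ equal $R(\sigma\cdot y_j)/\mu$ on $D_\sigma$ and zero outside $D$. Then $\hat y_j\cdot\hat y_l=R^2Y_{j,l}$.

Choose $z^j\in F_1$ equal to $1$ outside $D\cup\{1\}$, with sum $t\mu2^{-d}\phi_j(\sigma)$ on $D_\sigma$. This sum has the right parity and absolute value at most $\frac{15}{16}|D_\sigma|$, so each sign occurs $\Omega(m)$ times in each class. We have
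$$z^j\cdot\hat y_l=Rt\,\mathbb E[\phi_j(\sigma)\sigma]\cdot y_l=-\tau Y_{j,l}.$$
Thus $z^j$ touches $\hat y_j$. So do the points obtained from $z^j$ by any one of the following changes, each of which reverses $O(1)$ signs.
\begin{itemize}
\item[(a)] Reverse one sign outside $D\cup\{1\}$.
\item[(b)] Reverse two opposite signs in one class.
\item[(c)] Change the class sums by $2n_\sigma$, where $(n_\sigma)$ belongs to a fixed integer basis of the hyperplane $\sum_\sigma n_\sigma(\sigma\cdot y_j)=0$.
\end{itemize}
A vector orthogonal to $z^j$ and all these points vanishes outside $D\cup\{1\}$ by (a), is constant on each class by (b), and is a combination of $\hat y_j$ and $e_1$ by (c). If it is also orthogonal to $\hat y_j$ it is a multiple of $e_1$, and then it is zero since $z^j_1\ne0$. So we can select $m-1$ of these cube points that span $\reals^m$ together with $\hat y_j$. Call them the \emph{supports} of $\hat y_j$.

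\emph{Compatibility.} A support of $\hat y_j$ has dot product $-\tau Y_{j,l}+O(1)$ with $\hat y_l$. This exceeds $-\tau$ unless $Y_{j,l}=1$, in which case $\hat y_l=\hat y_j$. Any two supports have dot product at least $R^2-2\mu^2-O(1)$. This exceeds $-\tau$ because $R^2+\tau\ge6t^2$ and $2\mu^2\le5.78t^2$.

Take the configuration of Proposition~\ref{prop:core} and multiply coordinates $6,\ldots,m$ by independent random signs. This preserves rigidity and the set of anchors. Each of its cube points is incompatible with a given support with probability $e^{-\Omega(m)}$, and with a given $\hat y_j$ with probability at most $e^{-\tau^2/(2R^2)}=e^{-t^2/2}$. So for some choice of signs everything is compatible. Add the supports and then the $\hat y_j$. By Lemma~\ref{lem:extend}(a) the result is a rigid configuration. It has $n_0\le\kappa m$ vectors, for a constant $\kappa$.

\emph{Lower bound.} Given a large $n$, take the largest odd $t$ with $\kappa m\le n/2$, so that $m=\Theta(n)$. List the $\hat y_j$ first, and append $n-n_0$ independent uniform points of $F_1$. By the same estimates the result is a configuration with probability at least $1/2$, and it is then rigid by Lemma~\ref{lem:extend}(a). Different choices have different Gram matrices because the anchors span $\reals^m$. We obtain at least $2^{(m-1)n/2-1}$ vertices.
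\end{proof}

The diameter of $\Lnk$ has order $n$, and the identity matrix is at distance at least $(n-1)/(k-1)$ from every partition matrix. In contrast, no feasible matrix is far from a vertex.

\begin{theorem}
\label{thm:dense}
Fix $k\ge3$ and $\varepsilon>0$. For all sufficiently large $n$, every $X\in\Lnk$ is within distance $\varepsilon n$ of a vertex of $\Lnk$.
\end{theorem}
\begin{proof}
It suffices to prove the bound $8\varepsilon n$. We first approximate $X$ by a matrix with few distinct rows, in the spirit of \citet{FK}. Write $X=X'+X''$, where $X'$ contains the eigenvalues larger than $\varepsilon^2n$. Since $X$ has trace $n$ we have $\|X''\|\le\varepsilon n$, and $X'$ is the Gram matrix of vectors $v'_i$ in a unit ball of dimension at most $\varepsilon^{-2}$.

Partition $[n]$ into $\ell$ parts of size at most $\varepsilon^2n$, in each of which the $v'_i$ have diameter at most $\varepsilon$. We can bound $\ell$ in terms of $\varepsilon$ alone. Choose a random representative of each part, and let $\rho(i)$ be the representative of the part containing $i$. Summing over pairs in different parts, the expectation of $\sum(X''_{\rho(i),\rho(j)})^2$ is at most $\|X''\|^2$. Fix a choice meeting this bound and let $\tilde X_{i,j}=X_{\rho(i),\rho(j)}$. We have $|X'_{i,j}-X'_{\rho(i),\rho(j)}|\le2\varepsilon$, and at most $\varepsilon^2n^2$ ordered pairs lie in a common part. The triangle inequality gives $\|X-\tilde X\|\le6\varepsilon n$.

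The body $\LL_{\ell,k}$ has nonempty interior among symmetric matrices with unit diagonal, so it has a finite rational $\varepsilon$-net in the entrywise maximum norm. By Theorem~\ref{thm:main} there is an $N$, depending only on $k$ and $\varepsilon$, such that each matrix of the net is the leading submatrix of a vertex of $\LL_{N,k}$.

Take the net matrix closest to the submatrix of $X$ on the representatives, and the corresponding rigid configuration $(u_1,\ldots,u_N)$. Assign $u_i$ to each $i\le N$, and assign $u_j$ to every other index in part $j$. By Lemma~\ref{lem:extend}(b) this defines a vertex of $\Lnk$. Its distance from $\tilde X$ is at most $\varepsilon n+2\sqrt{2Nn}$, which is less than $2\varepsilon n$ for large $n$.
\end{proof}

\section{Fixed points of iterated linear optimization}
\label{sec:iter}

The rounding method of \citet{FKP} starts at a solution of the relaxation and iterates the map
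$$T'(X)=\argmax_{Y\in\Lnk}\,(X+A)\cdot Y,\qquad A=\frac{1-k/2}{k-1}\,J.$$
A fixed point is \emph{attractive} if the iteration converges to it from all nearby starting points. In this section we find attractive fixed points that are not partitions.

Say that $M$ \emph{selects} $X$ if, for every symmetric $M'$ close enough to $M$, the matrix $X$ is the unique minimizer of $M'\cdot Y$ over $Y\in\Lnk$. If $-(X+A)$ selects $X$ then $T'$ maps a whole neighborhood of $X$ to $X$. The following criterion parallels the stress criterion for tensegrities of \citet{RW}.

\begin{lemma}
\label{lem:select}
Let $X$ be a vertex and let $S\succeq0$ have range equal to $\ker X$. Suppose $M_{i,j}>S_{i,j}$ on the contacts and $M_{i,j}=S_{i,j}$ for all other $i\ne j$. Then $M$ selects $X$.
\end{lemma}
\begin{proof}
The hypotheses write $-M$ as a sum of relative interior points of the three cones in (\ref{eq:cone}). So $-M$ is in the relative interior of $N(\Lnk,X)$, which is its interior since $X$ is a vertex. A linear function in the interior of this cone is maximized only at $X$.
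\end{proof}

\subsection{The case $k\ge4$}

Consider the vertex $X^*$ and the vector $h$ from Proposition~\ref{prop:pentagon}. Let $\Pi_{i,j}=\cos(4\pi(i-j)/5)$ for $i,j\in[5]$, with zeros elsewhere. For $\lambda,\mu>0$ the matrix $S=\lambda hh^T+\mu\Pi$ is positive semidefinite with range $\ker X^*$. The entries of $h$ lie in $(0,1]$, so by Lemma~\ref{lem:select} a matrix $M$ selects $X^*$ if
\begin{equation}
\label{eq:select}
\begin{aligned}
M_{i,j}&=\lambda/5-\mu\cos(\pi/5)&&\text{on the sides of the pentagon,}\\
M_{i,j}&>\lambda/5+\mu\cos(2\pi/5)&&\text{on its diagonals,}\\
M_{6,7}&=\lambda/(1+\delta)^2,\\
M_{i,j}&>\lambda&&\text{on all other pairs.}
\end{aligned}
\end{equation}

\begin{proposition}
\label{prop:attract4}
The matrix $-(X^*+A)$ selects $X^*$.
\end{proposition}
\begin{proof}
This matrix is a positive multiple of $M=J/2-Z^*$. The two equations in (\ref{eq:select}) give
$$\lambda=(1/2-\delta)(1+\delta)^2=0.470\ldots,\qquad \mu=\frac{\lambda/5+\gamma-1/2}{\cos(\pi/5)}=0.262\ldots.$$
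The inequalities become $1/2>0.175\ldots$ and $1/2>\lambda$.
\end{proof}

\subsection{The case $k=3$}

Here we use half of a Reed--Muller code. Let $\mathcal R$ be the $22$-dimensional space of functions $\mathbb F_2^6\to\mathbb F_2$ of degree at most two. By a \emph{flat} we mean an affine subspace $T\subset\mathbb F_2^6$ of codimension two. A nonzero function in $\mathcal R$ takes the value $1$ at least $16$ times, with equality exactly for the indicators $1_T$ of flats \citep[Chapter 13]{MS}.

Below $a$ and $b$ denote linear forms on $\mathbb F_2^6$. The linear functionals $\psi$ on $\mathcal R$ with $\psi(1)=1$ correspond to pairs $(p,\omega)$, where $p$ is a point and $\omega$ is an alternating form, through $\psi(ab)=a(p)b(p)+\omega(a,b)$. For a flat $T=\{a=s,\,b=s'\}$ this gives
\begin{equation}
\label{eq:flat}
\psi(1_T)=1_T(p)+\omega(a,b).
\end{equation}
Fix the functional $\phi=(0,\omega)$ with $\omega$ nondegenerate, and let $\mathcal C=\ker\phi$. For $f\in\mathcal C$ let $v_f=(-1)^f/8\in\reals^{64}$. Let $X^\circ$ be the Gram matrix of these $n=2^{21}$ unit vectors.

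For $f,g\in\mathcal C$ the function $f+g+1$ is nonzero, so $v_f\cdot v_g\ge-1/2$ and $X^\circ\in\LL_{n,3}$. The contacts are the pairs with $f+g=1+1_T$, where $T$ is a flat with $\phi(1_T)=1$.

\begin{proposition}
\label{prop:RM}
The matrix $X^\circ$ is a vertex of $\LL_{n,3}$.
\end{proposition}
\begin{proof}
Write a motion as $w_f=v_f\circ\sum_\psi(-1)^{\psi(f)}u^\psi$, where $\psi$ ranges over the linear functionals on $\mathcal C$ and $u^\psi\in\reals^{64}$. Then
$$w_f\cdot v_{f+g}+w_{f+g}\cdot v_f=\frac1{32}\sum_{\psi:\,\psi(g)=0}(-1)^{\psi(f)}\,u^\psi\cdot(-1)^g.$$
We must show this is always zero. Fix $\psi$, write $u=u^\psi$, and extend $\psi$ to $\mathcal R$ by $\psi(1)=1$, so that $\psi=(p,\omega')$. Call a flat \emph{good} if $\phi(1_T)=\psi(1_T)=1$. The equations of a motion say that $u$ has total sum zero and has sum zero on every good flat. It suffices to deduce $u\cdot(-1)^g=0$ whenever $\phi(g)=\psi(g)=0$.

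Let $\hat u(a)=\sum_xu(x)(-1)^{a(x)}$, so $\hat u(0)=0$. A zero sum on the flat $\{a=s,\,b=s'\}$ means
$$(-1)^s\hat u(a)+(-1)^{s'}\hat u(b)+(-1)^{s+s'}\hat u(a+b)=0.$$
Let $\beta=\omega+\omega'$ and $L_s=\{a\mid a(p)=s\}$.

Suppose $a,b\in L_0$ are independent and $\beta(a,b)=0$. By (\ref{eq:flat}), either $\{a=b=0\}$ is good or its three translates are. In both cases $\hat u(a)+\hat u(b)+\hat u(a+b)=0$. Since $\dim L_0\ge5$, each nonzero $a\in L_0$ lies in a three-dimensional subspace of $L_0$ on which $\beta$ vanishes. The incidence matrix of the Fano plane is invertible over $\reals$, so $\hat u=0$ on $L_0$. If $p=0$ we are done.

Let $p\ne0$ and take distinct $a,b\in L_1$. If $\beta(a,b)=1$ then $\{a=b=0\}$ or $\{a=b=1\}$ is good. If $\omega(a,b)=\omega'(a,b)=1$ then $\{a=0,\,b=1\}$ is good. Therefore
\begin{equation}
\label{eq:sign}
\hat u(a)=(-1)^{\beta(a,b)}\hat u(b)\qquad\text{if }\omega(a,b)=1\text{ or }\beta(a,b)=1.
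\end{equation}
The graph on $L_1$ with edges $\omega(a,b)=1$ is connected. To see this write $a(p)=\omega(a_0,a)$. For distinct $a,b\in L_1$, either $b=a+a_0$ and they are adjacent, or $a_0,a,b$ are independent and $a,b$ have a common neighbor in $L_1$.

Suppose $\beta(b,b')=1$ for some $b,b'\in L_0$. Adding a combination of $b$ and $b'$ to any element of $L_1$, we find $a\in L_1$ with $\beta(a,b)=\beta(a,b')=1$. Then $\beta=1$ on each pair among $a$, $a+b$ and $a+b'$. Now (\ref{eq:sign}) gives $\hat u(a)=0$, and $u=0$ by connectivity.

Otherwise $\beta$ vanishes on $L_0$, so $\beta(a,b)=a(p)b(q)+a(q)b(p)$ for some point $q$. By (\ref{eq:sign}) and connectivity, $(-1)^{a(q)}\hat u(a)$ is constant on $L_1$. Thus $u$ is a multiple of $e_q-e_{p+q}$. Checking on $1$ and on products $ab$ shows that $\phi(g)+\psi(g)=g(q)+g(p+q)$ for all $g\in\mathcal R$. Hence $u\cdot(-1)^g=0$ when $\phi(g)=\psi(g)=0$.
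\end{proof}

\begin{proposition}
\label{prop:attract3}
The matrix $X^\circ$ has rank $64$, and $\theta J-X^\circ$ selects $X^\circ$ for every $\theta\ge0$.
\end{proposition}
\begin{proof}
For distinct points $x,x'$, the functionals $f(x)$ and $f(x)+f(x')$ differ from $0$ and $\phi$, so they are nonzero on $\mathcal C$. Hence $\sum v_f=0$ and $\sum v_fv_f^T=\frac n{64}I$. It follows that $X^\circ$ has rank $64$, and that $S_0=\frac n{64}I-X^\circ+\theta J$ is positive semidefinite with range $\ker X^\circ$.

Give each flat with $\phi(1_T)=1$ the weight $\nu_T=16$ if it contains the origin and $\nu_T=15$ otherwise. Let $\nu$ be the total weight. A nonzero $a$ lies in $15$ two-dimensional spaces of forms on which $\omega$ vanishes, and in $16$ others. By (\ref{eq:flat}), each space of the first kind contributes its flat through the origin, and each of the second kind contributes its other three flats. These contributions to the Fourier coefficient at $a$ cancel. So the real function $\sum\nu_T1_T$ is constant, equal to $\nu/4$.

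Define $\Omega_{f,g}=\nu_T$ when $f+g=1+1_T$, $\Omega_{f,f}=\nu/2$, and $\Omega_{f,g}=0$ otherwise. Then
$$\sum_g\Omega_{f,g}v_g=v_f\circ\Big(\frac\nu2\one+\sum_T\nu_T(2\cdot1_T-\one)\Big)=0,$$
so the range of $\Omega$ lies in $\ker X^\circ$. Lemma~\ref{lem:select} now applies with $S=S_0-\eta\Omega$ for small $\eta>0$.
\end{proof}

\begin{theorem}
\label{thm:attract}
For every $k\ge3$ there is an $n$ and a vertex $X$ of $\Lnk$, not a partition matrix, such that $T'$ maps a neighborhood of $X$ to $X$. In particular $X$ is an attractive fixed point, and an open set of starting points never reaches a partition. We can take $n=k+3$ for $k\ge4$ and $n=2^{21}$ for $k=3$.
\end{theorem}
\begin{proof}
For $k\ge4$ use Proposition~\ref{prop:attract4}. For $k=3$ we have $A=-J/4$, so we use Proposition~\ref{prop:attract3} with $\theta=1/4$.
\end{proof}

\section{Clustering Examples}
\label{sec:examples}

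To cluster points $x_1,\ldots,x_n$, \citet{FKP} use the weights $M_{i,j}=\|x_i-x_j\|^2$. Both fixed points of Section~\ref{sec:iter} arise from data in this way.

For $k\ge4$ the data can lie in the plane. Take the corners of a regular pentagon with side $1$, a pair of points at distance $2$, and $k-4$ single points. Place these groups at distance at least $3$ from each other. The equations in (\ref{eq:select}) give
$$\lambda=4(1+\delta)^2=5.142\ldots,\qquad \mu=\frac{\lambda/5-1}{\cos(\pi/5)}=0.035\ldots.$$
The inequalities hold because the diagonals of the pentagon have weight $2.618\ldots>1.04$ and the remaining pairs have weight at least $9$. So $M$ selects $X^*$.

For $k=3$ take the points $v_f\in\reals^{64}$ themselves. Then $M=2(J-X^\circ)$, which selects $X^\circ$ by Proposition~\ref{prop:attract3}.

In both cases the relaxation has a unique solution, this solution is not a partition, and the iteration stays there. The same is true after any sufficiently small perturbation of the data, or of the iterate. For $k=4$ this already happens on an open set of instances with seven points in the plane.

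\end{document}
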